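# Optimal expert size and dimension for task routing in mixture-of-experts transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture-of-experts (MoE) transformer can give each knowledge task an expert of its own. Nandakumar et al. (2026) model this with templates and subject–object tables. In their construction, the dimension grows with the number and length of all templates, and an expert needs one neuron per fact and per template position. We determine how large such a model has to be. Suppose that tasks do not give conflicting answers, that each task has at most $t$ templates, and that each subject occurs in at most $r$ tasks. Then one layer of dimension $4t+8r+13$ with **three neurons per expert** suffices, for any number of tasks and facts and any template length. The order $t+r$ is optimal. In smaller dimensions, expert size is governed by a core number of the task–subject graph. We prove a matching lower bound for every such graph, valid for arbitrary real weights. The construction uses $2t+1$ attention heads, which is optimal up to a factor $O(\log^2 t)$.

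## 1 Introduction

Sparse MoE layers let a transformer hold many parameters while using few of them on each token (Shazeer et al., 2017; Fedus et al., 2022). If the experts correspond to tasks, then the cost of a query depends on the size of one expert and on the dimension shared by all experts. It is therefore natural to ask how small these two quantities can be.

Nandakumar et al. (2026) give a discrete model in which this question is precise. A task $k$ has a set $T(k)$ of templates of length at most $L$, and a table of fewer than $N$ facts. Their main theorem asserts that a one-layer, two-head transformer can route each prefix to its task and predict a valid next token. The dimension is $2L|\mathcal T|$, where $\mathcal T$ is the set of all templates, and expert $k$ has $L|T(k)|+N$ neurons.

That theorem has no accompanying lower bound, and its routing guarantee needs a correction. Read literally, the guarantee can hold only for *separated* datasets, in which the first token of a sentence reveals its task. If it is required only for prefixes that determine their task, it fails for a dataset with eight templates (Theorem 4.3(c)).

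**Our contributions.** We repair the routing guarantee and find the optimal dimension and expert size, up to constant factors.

- For separated datasets we keep two heads and reduce the dimension to 23, with expert size independent of $L$.
- We allow tasks to share prefixes, provided that they do not give conflicting answers. All the templates of a task then cost two neurons in total.
- We divide the facts between embeddings and experts according to a combinatorial *load* $\Lambda(d)$. The resulting trade-off is optimal for every assignment of subjects to tasks.

In the table, $d\ge1$ is a free parameter, $\Lambda(d)<N$, and $\rho\le 2r+1$ is defined in Section 3.

| | Heads | Dimension | Neurons in expert $k$ |
|---|---|---|---|
| Nandakumar et al. | $2$ | $2L\lvert\mathcal T\rvert$ | $L\lvert T(k)\rvert+N$ |
| Theorem 4.1 (separated) | $2$ | $4d+15$ | $2\lvert T(k)\rvert+2\lceil\Lambda(d)/d\rceil+1$ |
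| Theorem 4.2 | $2t+1$ | $4t+4d+2\rho+11$ | $2\lceil\Lambda(d)/d\rceil+3$ |
| Theorem 4.2 with $d=r$ | $2t+1$ | $4t+8r+13$ | $3$ |

Section 2 discusses earlier work and Section 3 fixes the models. Section 4 states the results and Section 5 proves them, using four lemmas that are proved in Appendix A.

## 2 Related work

### 2.1 Theory of mixture-of-experts models

Chen et al. (2022) study how routers learn clustered data. Jelassi et al. (2024) show that MoE transformers memorize with fewer active parameters than dense ones. Their bounds hide logarithmic factors, and their routing is not required to follow tasks. Wong et al. (2026) bound the rank that a router needs to realize assignments of experts. Our data model and routing problem come from Nandakumar et al. (2026), as does the plan of reading the template and the subject with separate heads.

### 2.2 Storing knowledge in transformers

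With prescribed embeddings, Nichani et al. (2025) store $F$ facts in $F\operatorname{polylog}F$ parameters. Dugan et al. (2025) and Garcia et al. (2026) reach $O(F\log F)$ for well-conditioned embeddings.

The closest work on fact storage is by Ravfogel et al. (2026), who place facts in the subject embeddings and use the feedforward network as a selector. For $K$ relations on $n$ subjects they use dimension and width $O(K\log n)$. They also prove a lower bound, measured in bits, for multi-hop queries. We use their idea for some of the facts. In their setting we obtain dimension $4K+15$ and three neurons per expert, where the logarithm is saved by using weights with logarithmically many bits. The more substantial difference is that we treat all dimensions and arbitrary incomplete tables, with a matching lower bound that does not assume finite precision.

### 2.3 Attention heads and proof techniques

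Kozachinskiy et al. (2026), Hsu (2026), Hsu and Xu (2026) and Rajaraman et al. (2026) analyze attention heads as rational functions. Theorem 4.3(c) adapts degree and counting arguments from this line of work, particularly the last paper. We claim no novelty for its method.

We also use several older ideas:

- Attention can assign an identifier to a context (Yun et al., 2020; Kajitsuka and Sato, 2024).
- A constant number of neurons can fit $d$ points in dimension $d$ (Baum, 1988; Bubeck et al., 2020).
- Polynomials with prescribed zeros realize sparse patterns in low rank (Alon et al., 1985).
- Removing vertices of small degree (Matula and Beck, 1983) bounds the rank needed for matrix completion (Bernstein et al., 2020).
- Sign patterns of polynomials bound the capacity of networks (Warren, 1968; Goldberg and Jerrum, 1995; Bartlett et al., 1998).

## 3 Preliminaries

### 3.1 Data model for knowledge

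The finite alphabet $\Sigma=W\sqcup E$ consists of *words* and *entities*. As in the proofs and experiments of Nandakumar et al., an entity is a single token.

**Definition 3.1 (Templates and tasks).** A *template* $\tau$ is a string over $W\cup\{\star_1,\star_2\}$ in which each wildcard occurs once and $\star_1$ comes first. A *task* $k$ has a finite nonempty set $T(k)$ of templates and a nonempty *table* $\Delta_k\subseteq E\times E$ of subject–object pairs. Its *sentences* are obtained by substituting a pair from $\Delta_k$ for $(\star_1,\star_2)$ in a template from $T(k)$. Its set of subjects is $S_k$.

A *dataset* is a family of $K$ tasks. We write $L$ for the largest template length, $t=\max_k|T(k)|$, and $r=\max_s|\{k:s\in S_k\}|$.

A *prefix* $\underline w$ is a proper, possibly empty, initial segment of a sentence. It *belongs* to every task that has such a sentence. The set $V(\underline w)$ consists of the tokens that follow $\underline w$ in some sentence. To count whole sentences as prefixes, append an end marker to every template. None of our bounds changes.

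**Definition 3.2 (Separated and conflict-free datasets).** A dataset is *separated* if sentences of different tasks never start with the same token. It is *conflict-free* if the following holds: whenever a template of $k$ and a template of $k'$ agree up to and including $\star_2$, the two tables give the same objects to each $s\in S_k\cap S_{k'}$.

Every separated dataset is conflict-free.

**Definition 3.3 (Load).** Let $d\geq 1$ be an integer. A subject is *crowded* in a set $\mathcal A$ of tasks if it lies in $S_k$ for more than $d$ tasks $k\in\mathcal A$. Put
$$\Lambda(d)=\max_{\mathcal A\neq\emptyset}\ \min_{k\in\mathcal A}\ \bigl|\{s\in S_k: s\text{ is crowded in }\mathcal A\}\bigr|,\qquad b_k(d)=\left\lceil\frac{\min\{|S_k|,\Lambda(d)\}}{d}\right\rceil .$$

The load is a core number of the bipartite graph of tasks and subjects. It is at most $\max_k|S_k|$, and it is zero when $d\ge r$.

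**Definition 3.4 (Overlap rank).** Two tasks are *rivals* if they have templates that agree up to and including $\star_1$. The *overlap rank* $\rho$ is the least rank of a nonnegative matrix $(C_{k,s})$, indexed by tasks and entities, such that

- $C_{k,s}=0$ if $s\in S_k$;
- $C_{k,s}>0$ if $s\notin S_k$ and $s$ is a subject of a rival of $k$.

If rivals always have the same subjects, then $\rho=0$. In general $\rho\le\min\{K,2r+1\}$. To see this, number the tasks and take $C_{k,s}=\prod_{k':\,s\in S_{k'}}(k-k')^2$, which is a polynomial in $k$ of degree at most $2r$.

**Example.** Take two tasks with templates "$\star_1$ was born in $\star_2$" and "$\star_1$ was educated at $\star_2$", on the same $n$ people. The prefix "Noether was" belongs to both tasks. The dataset is conflict-free but not separated. It has $t=1$, $r=2$, $\rho=0$, $\Lambda(1)=n$ and $\Lambda(2)=0$.

### 3.2 Transformer models

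We use one transformer layer with top-1 routing and one expert per task. A start token BOS occupies position $0$. Each position is embedded in $\mathbb R^D$ as the sum of a token vector and a position vector.

Each softmax attention head has its own query, key and value width, and the widths of the heads sum to at most $D$. The head outputs are concatenated, multiplied by a matrix $W_O$, and added to the embedding. Let $z$ be the resulting vector at the last position.

The router selects the expert $k$ with the largest *gate score*, which is a linear function of $z$. Ties go to the least index. Expert $k$ is a ReLU network $\mathrm{FF}_k$ with biases and one hidden layer. The output distribution is the softmax of a linear function of $z+\mathrm{FF}_k(z)$.

A model *routes* a dataset if it sends every prefix to a task to which that prefix belongs. It *solves* the dataset with error $\epsilon$ if it also gives $V(\underline w)$ probability greater than $1-\epsilon$ for every prefix $\underline w$. For nonempty prefixes of a separated dataset, these are the requirements of Nandakumar et al.

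## 4 Theoretical results

### 4.1 Preliminaries: separated tasks with two heads

We begin with the datasets for which the earlier routing guarantee can hold literally.

**Theorem 4.1 (Two heads in constant dimension).** *For every separated dataset, every integer $d\ge1$ and every $\epsilon>0$, there is a one-layer MoE transformer with the following properties.*

- *It has dimension $4d+15$ and two attention heads.*
- *Expert $k$ has at most $2|T(k)|+2b_k(d)+1$ neurons.*
- *It solves the dataset with error $\epsilon$.*

For $d=2$ and $|\Delta_k|<N$, the dimension is $23$ and expert $k$ has at most $2|T(k)|+N+1$ neurons. Larger values of $d$ shrink the experts further.

### 4.2 Main results: task routing with shared prefixes

When tasks share prefixes, the router may have to use the whole template as well as the subject. The heads that make this possible also remove the dependence of expert size on the templates.

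**Theorem 4.2 (Task routing with optimal experts).** *For every conflict-free dataset, every integer $d\ge1$ and every $\epsilon>0$, there is a one-layer MoE transformer with the following properties.*

- *It has dimension $4t+4d+2\rho+11$ and $2t+1$ attention heads.*
- *Expert $k$ has at most $2b_k(d)+3$ neurons.*
- *It solves the dataset with error $\epsilon$.*

*In particular, taking $d=r$ gives dimension at most $4t+8r+13$ and three neurons per expert.*

Neither theorem relies on high precision to store facts. Once the templates and subject sets are fixed, each weight that varies with the objects has $O(\log(2dK|E|))$ bits.

### 4.3 Lower bounds

The next theorem allows arbitrary real weights. The symbol $\diamond$ denotes a fixed word.

**Theorem 4.3 (Optimality).**

**(a) Expert size.** *Let $S_1,\dots,S_K\subseteq E$ be any nonempty sets, and let $D\ge1$. Give task $k$ the single template $u_k\star_1\diamond\,\star_2$, where the words $u_k$ are distinct. There are tables with these subject sets such that every model of dimension $D$ that solves the dataset with error $1/2$ has an expert with at least*
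$$\left\lfloor \frac{\Lambda(1000D)}{1000D}\right\rfloor$$
*neurons.*

**(b) Dimension.** *For every $n$, each of the following classes contains a dataset that no model of dimension at most $n/1000$ routes:*

1. *conflict-free datasets with $t=n$, $r=1$ and $\rho=0$;*
2. *conflict-free datasets with $t=1$ and $r=n$;*
3. *datasets with $t=1$ and $\rho=0$, when conflicts are allowed.*

**(c) Heads.** *Let $\ell\ge1$ and $t=2^{\ell-1}$. Among conflict-free datasets with two tasks and $t$ templates per task, there is one whose routing requires at least $\ell$ heads, and one whose routing requires more than $t/(2(\ell+2)^2)$ heads. Both statements hold in every dimension.*

For the datasets in (a), Theorem 4.2 uses dimension $4d+15$ and at most $2\lceil\Lambda(d)/d\rceil+3$ neurons per expert. So for every family of subject sets, the worst-case trade-off is determined up to constant factors in dimension and size. For example, if all tasks have the same $n$ subjects and $19\le D<K/1000$, the optimal expert size is $\Theta(n/D)$, up to an additive constant.

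Parts (b1) and (b2) show that the dimension $O(t+r)$ cannot be improved, even with unlimited experts. Part (b3) shows that Theorem 4.2 needs its conflict-free hypothesis.

Part (c) with $\ell=3$ gives eight templates that two heads cannot route, and its proof uses only prefixes that belong to a single task. The step that fails in Nandakumar et al. is the claim that one generic head maps all template prefixes to linearly independent vectors.

## 5 Proofs of key results

### 5.1 Three tools

The *pattern* of a prefix or template is obtained by writing $\star$ for each entity or wildcard. A template is determined by its pattern, and we identify the two. Let $T'(k)$ consist of the templates in $T(k)$ that are not proper initial segments of other templates in $T(k)$. The sets $T(k)$ and $T'(k)$ have the same proper initial segments, and none of these lies in $T'(k)$.

Put $q=|W|+1$, $A=3t$ and $B=8tKA^q$. Give the symbols $\sigma\in W\cup\{\star\}$ distinct codes $a(\sigma)\in\{A,A^2,\dots,A^q\}$. Entities receive the code of $\star$. For a pattern $p$ of length $i$, define
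$$h(p)=\sum_{j=1}^i a(p_j)B^{-j},\qquad \delta(p)=B^{-i-1}.$$
We call $h(p)$ the *hash* of $p$. The *window* of a symbol $\sigma$ is
$$J_\sigma=\left[\frac1{2a(\sigma)},\ \frac t{a(\sigma)}\right].$$
The windows are pairwise disjoint because $A>2t$.

**Lemma 5.1.** *Let $p$ be a pattern and $\tau$ a template.*

1. *If $p\sigma$ is an initial segment of $\tau$, then $a(\sigma)\le (h(\tau)-h(p))/\delta(p)\le a(\sigma)+1$.*
2. *If $p$ is not an initial segment of $\tau$, then $|h(\tau)-h(p)|\ge B\delta(p)/2$.*

**Lemma 5.2.** *Let $\lambda,f_0,\dots,f_b$ be affine functions on $\mathbb R^D$, and let $\theta_1<\dots<\theta_b$ be thresholds. Let $\Omega$ be a finite set on which $\lambda$ avoids the thresholds. There is a ReLU network with $2b+1$ hidden neurons that outputs $f_j(z)$ at each $z\in\Omega$, where $j$ is the number of thresholds below $\lambda(z)$.*

**Lemma 5.3.** *Suppose we are given subsets of a finite index set, each of size at most $d$, whose sizes sum to at most $F$. There are keys $x_i\in\{1,\dots,F+1\}^d$, one for each index, with the following property. For each given subset $I$, each $n\geq1$ and all targets $c_i\in[-n,n]$, some $v\in\mathbb R^d$ satisfies $|\langle v,x_i\rangle-c_i|\le1/4$ for all $i\in I$. The entries of $v$ can be taken to have $O(\log(2dnF))$ bits.*

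### 5.2 Proof of Theorem 4.1

Throughout, $\underline w=w_1\cdots w_i$ is a prefix with pattern $p$, and we write $h=h(p)$ and $\delta=\delta(p)$.

**Division of the facts.** Repeatedly remove a task that has at most $\Lambda(d)$ subjects crowded in the current set of tasks. Such a task exists by Definition 3.3. Number the tasks $1,\dots,K$ in order of removal.

Let $\nu(s)$ be the largest $k$ such that $s$ is crowded in $\{k,\dots,K\}$, or $0$ if there is none. Call a pair $(k,s)$ with $s\in S_k$ *light* if $k>\nu(s)$, and *heavy* otherwise. A subject lies in at most $d$ light pairs, since it is not crowded in $\{\nu(s)+1,\dots,K\}$. Task $k$ lies in at most $\min\{|S_k|,\Lambda(d)\}$ heavy pairs, by the order of removal.

Identify $E$ with $\{1,\dots,n\}$ so that $\nu$ is nondecreasing. Within each $S_k$, the light subjects then precede the heavy ones. Cut the heavy subjects of task $k$ into at most $b_k(d)$ consecutive nonempty groups of size at most $d$.

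Put $s_k=\min S_k$. For each $s\in S_k$, choose an object $o_k(s)$ with $(s,o_k(s))\in\Delta_k$. We apply Lemma 5.3 twice, with $F=\sum_k|S_k|$. Applied to the sets $\{k:(k,s)\text{ is light}\}$, it gives task keys $y_k$ and vectors $z_s$ with
$$|s_k+\langle y_k,z_s\rangle-o_k(s)|\le\tfrac14\qquad\text{for every light pair }(k,s).\tag{1}$$
Applied to the groups, it gives entity keys $x_s$ and vectors $v_{k,j}$ with
$$|\langle v_{k,j},x_s\rangle-o_k(s)|\le\tfrac14\qquad\text{for every }s\text{ in group }j\text{ of task }k.\tag{2}$$
Let $\xi(s)=(s,x_s,z_s)\in\mathbb R^{2d+1}$ for $s\in E$, and let $\xi=0$ on all other tokens.

**Construction of the embedding layer.** Let $\pi(w)$ be the task that has a sentence starting with $w$, or $0$ if there is none. This is well defined because the dataset is separated. Token $w$ at position $j$ has the coordinates
$$1,\quad j,\quad \mathbf 1[w=\mathrm{BOS}],\quad \mathbf 1[w\in E],\quad \log a(w),\quad \frac1{a(w)},\quad \frac{\pi(w)}{a(w)},\quad \xi(w).$$
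The three coordinates involving $a$ are $0$ for BOS.

We add coordinates that are initially zero: $2d+1$ for a copy head, three for a hash head, and three for the expert's output $(X,Y,Z)$. The total is $4d+15$. The matrix $W_O$ writes each head into its own coordinates.

**Construction of the attention heads.** All queries are constant, so the score of a position can be any linear function of its embedding.

The *copy head* has value $\xi(w_j)$ and score $\beta\bigl((L+1)\mathbf 1[w_j\in E]-j\bigr)$. As $\beta\to\infty$, it attends only to the first entity, or to BOS if there is no entity. Its output tends to $\xi(s)$ if the subject $s$ has appeared, and to $0$ otherwise. We work with this limit until the last step.

For $c>0$, the *hash head with parameter $c$* gives BOS the score $\log c$ and the value $(1/c,\,1/(cB))$. It gives position $j\ge1$ the score $\log a(w_j)-j\log B$ and the value $(0,\,-(1-B^{-1})/a(w_j))$. The softmax denominator is $c+h$. Since
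$$B^{-1}-(1-B^{-1})\sum_{j=1}^iB^{-j}=\delta,$$
the head outputs exactly
$$\left(\frac1{c+h},\ \frac{\delta}{c+h}\right).\tag{3}$$

In this proof we use one hash head, with $c=1$. We give it the third value coordinate $B\pi(w_j)/a(w_j)$. The corresponding output is $\kappa/(1+h)$, where $\kappa=\sum_{j=1}^i\pi(w_j)B^{1-j}$.

**Construction of the router.** Give task $k$ the gate score $(2k\kappa-k^2)/(1+h)$. This is linear in the head outputs, and it is largest for the $k$ nearest to $\kappa$. For a nonempty prefix,
$$|\kappa-\pi(w_1)|\le K/(B-1)<1/2,$$
so the router selects $\pi(w_1)$. The empty prefix belongs to every task.

**Construction of the experts.** Suppose that $\underline w$ belongs to task $k$. Expert $k$ has two blocks.

The *fact block* computes $Z$ from the copied vector $(s,x,z)$. Apply Lemma 5.2 with $\lambda=s$, $f_0=s_k+\langle y_k,z\rangle$ and $f_j=\langle v_{k,j},x\rangle$. Take $\theta_j$ to be the least element of group $j$ minus $1/2$. The light subjects and the zero vector lie below all thresholds. By (1) and (2),
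$$Z=s_k\ \text{ if }\underline w\text{ has no subject},\qquad |Z-o_k(s)|\le\tfrac14\ \text{ if its subject is }s.\tag{4}$$
This block has at most $2b_k(d)+1$ neurons.

The *template block* will compute $X$ and $Y$ such that
$$X>0\ \text{ and }\ Y/X\in J_\sigma,\quad\text{where }p\sigma\text{ is an initial segment of a template in }T(k).\tag{5}$$
Let $\tau\in T'(k)$ have the least hash exceeding $h$. Some template in $T'(k)$ properly extends $p$, and $A^q+1<B/2$. Lemma 5.1 therefore shows that $\tau$ exists and extends $p$. Let $\sigma$ be its next symbol, and set
$$X=\frac{h(\tau)-h}{1+h}=\frac{1+h(\tau)}{1+h}-1,\qquad Y=\frac{\delta}{1+h}.$$
By Lemma 5.1, $Y/X\in[1/(a(\sigma)+1),\,1/a(\sigma)]\subseteq J_\sigma$, which gives (5).

As a function of the coordinate $1/(1+h)$, the value $X$ is piecewise affine with at most $|T(k)|$ pieces. The breakpoints correspond to hashes of templates in $T'(k)$, and $h$ avoids these by Lemma 5.1. So Lemma 5.2 computes $X$ with at most $2|T(k)|-1$ neurons. One more neuron passes on the positive coordinate $Y$.

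**Construction of the output layer.** Order the windows from left to right, and choose points $\zeta_1<\dots<\zeta_{q-1}$ in the gaps between them. If $J_\sigma$ is the $j$th window, put
$$\ell_\sigma=\sum_{j'<j}(Y-\zeta_{j'}X).$$
When $X>0$ and $Y/X\in J_\sigma$, the terms $Y-\zeta_{j'}X$ are positive for $j'<j$ and negative for $j'\ge j$. Hence $\ell_\sigma$ is strictly larger than every other $\ell_{\sigma'}$.

Give a word $w$ the logit $M_1\ell_w$, and give an entity $o$ the logit $M_1\ell_\star+2oZ-o^2$. For large $M_1$, the winning token has the pattern $\sigma$ from (5).

If $\sigma$ is a word, it is a valid next token. If $\sigma=\star$, the winner is the entity nearest to $Z$. By (4), this is $s_k$ when the subject is due, and $o_k(s)$ when the object is due. In each case a valid token has the strictly largest logit.

**Probability bound.** The gate scores, and the logits for each fixed expert, are continuous in the output of the copy head. There are finitely many prefixes, so the strict inequalities between scores and between logits persist for a large finite $\beta$. Multiplying all logits by a large constant then gives the winning token probability greater than $1-\epsilon$.

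Only finitely many tables have the given subject sets. All large constants, including the one in the proof of Lemma 5.2, can therefore be chosen independently of the objects. The only weights that vary with the objects are entries of the $z_s$, of the $v_{k,j}$, and of differences of the $v_{k,j}$. Lemma 5.3 bounds their precision as claimed. ∎

### 5.3 Proof of Theorem 4.2

We keep the division of the facts, the fact blocks and the output layer from Section 5.2. We encode the templates of each task as the roots of a polynomial. The logarithmic derivative of this polynomial at $h$ will tell the router whether $p$ can be continued, and tell the expert how to continue it.

**Construction of the embedding layer and attention heads.** Factor the matrix of Definition 3.4 as $C_{k,s}=\langle\eta_k,\mu_s\rangle$, with $\eta_k,\mu_s\in\mathbb R^\rho$. Append $\mu_s$ to $\xi(s)$, and delete the coordinate $\pi(w)/a(w)$. Use the copy head together with the $2t$ hash heads (3) with parameters $c=1,\dots,2t$. The dimension is
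$$6+2(2d+1+\rho)+4t+3=4t+4d+2\rho+11.$$
The head widths sum to $4t+2d+1+\rho$, which is smaller.

**The polynomial of a task.** Define
$$Q_k(x)=\prod_{\tau\in T'(k)}(x-h(\tau)),\qquad R(x)=\prod_{c=1}^{2t}(x+c),$$
$$X_k=\frac{Q_k(h)^2}{R(h)},\qquad Y_k=-\delta\,\frac{Q_k(h)Q_k'(h)}{R(h)}.$$
The polynomial $R$ has $2t$ simple roots, while $\deg Q_k^2\le2t$ and $\deg (Q_kQ_k')<2t$. By partial fractions, $X_k$ is a linear combination of $1$ and the $1/(c+h)$. Likewise $Y_k$ is a linear combination of the $\delta/(c+h)$. The coefficients depend only on $k$. By (3), both $X_k$ and $Y_k$ are linear functions of the state after attention.

Put $\theta=1/(4A^q)$. We claim the following.

**(i)** If $p$ is a proper initial segment of a template in $T(k)$, then $(X_k,Y_k)$ satisfies (5), and $Y_k>\theta X_k$.

**(ii)** Otherwise $Y_k\le\theta X_k$.

If $p\in T'(k)$, then we are in case (ii), and $X_k=Y_k=0$. So assume $p\notin T'(k)$. Lemma 5.1 gives $Q_k(h)\ne0$. Hence $X_k>0$ and
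$$\frac{Y_k}{X_k}=-\delta\,\frac{Q_k'(h)}{Q_k(h)}=\sum_{\tau\in T'(k)}\frac{\delta}{h(\tau)-h}.\tag{6}$$
A template that does not extend $p$ contributes at most $2/B\le\theta/t$ in absolute value. This proves (ii).

For (i), let $\sigma$ have the least code among the symbols that follow $p$ in templates of $T'(k)$, and write $a=a(\sigma)\ge3$. Each template that extends $p$ contributes a term in $(0,1/a]$ to (6). At least one of them contributes $1/(a+1)\ge3/(4a)$ or more. The remaining templates together contribute at most $\theta\le1/(4a)$ in absolute value. The sum has at most $t$ terms, each at most $1/a$. Therefore
$$\theta<\frac1{2a}\le\frac{Y_k}{X_k}\le\frac ta,$$
which proves (i).

**Construction of the router.** Let $\mu$ be the last block of the copied vector. It equals $\mu_s$ if the subject $s$ has appeared, and $0$ otherwise. Give task $k$ the gate score
$$g_k=Y_k-\theta X_k-M_2\langle\eta_k,\mu\rangle .$$
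Choose $M_2>0$ so large that $g_k<0$ on every prefix with $\langle\eta_k,\mu\rangle>0$. We show that $g_k>0$ exactly when $\underline w$ belongs to $k$.

If $\underline w$ belongs to $k$, then the last term vanishes, and $g_k>0$ by (i).

Conversely, suppose that $g_k>0$. Since $C$ is nonnegative, (ii) shows that $p$ is a proper initial segment of some $\tau\in T(k)$. If $\underline w$ contains no entity, it follows that $\underline w$ belongs to $k$.

Otherwise let $s$ be its subject, and let $k'$ be a task to which it belongs. We may assume $k'\neq k$. Then $k$ and $k'$ are rivals, $s\in S_{k'}$, and $C_{k,s}=0$ by the choice of $M_2$. Hence $s\in S_k$. If $\underline w$ also contains an object $o$, then $\tau$ agrees with a template of $k'$ through $\star_2$. Because the dataset is conflict-free, $(s,o)\in\Delta_k$. In both cases $\underline w$ belongs to $k$.

Thus every task to which $\underline w$ belongs scores strictly higher than every task to which it does not.

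**Construction of the experts and probability bound.** If $\underline w$ belongs to $k$, then $X_k$ and $Y_k$ are positive. Two ReLU neurons therefore output $X=X_k$ and $Y=Y_k$, and (5) holds by (i). The fact block gives (4) with at most $2b_k(d)+1$ further neurons.

The output layer of Section 5.2 needs only (4) and (5), which hold for every task to which $\underline w$ belongs. The last step of that section now gives a finite $\beta$, the error bound and the precision bound.

Finally, $\Lambda(r)=0$ and $\rho\le2r+1$, which gives the statement for $d=r$. ∎

### 5.4 Proof of Theorem 4.3

Parts (a) and (b) follow from one counting lemma.

**Lemma 5.4.** *Let $\mathcal U,\mathcal V$ be disjoint sets of tokens. Let $\mathcal I$ be a set of $F$ inputs of the form $u\,v\,\diamond$, with $u\in\mathcal U$ and $v\in\mathcal V$. Fix $K'$ expert indices. Suppose that $n\ge2$, $1\le D\le n$, $0\le m\le n$, and*
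$$F\ge200D\bigl(|\mathcal U|+|\mathcal V|+2n+K'(m+1)\bigr).\tag{7}$$
*As the model ranges over all models of dimension at most $D$, each of the following rules produces at most $n^{2F/3}$ functions on $\mathcal I$.*

1. *Each input has a fixed list of $n$ of these experts. It is mapped to the listed expert with the largest gate score.*
2. *Each input is processed by a fixed one of these experts, which has at most $m$ neurons. It is mapped to the token with the largest logit in a fixed set of $n$ tokens.*

*Ties are broken in a fixed order.*

**Expert size.** Put $d=1000D$, $n=\Lambda(d)$ and $m=\lfloor n/d\rfloor-1$. We may assume that $m\ge0$, so $n\ge d$.

Let $\mathcal A$ attain the maximum in Definition 3.3. Let $\mathcal U=\{u_k:k\in\mathcal A\}$, and let $\mathcal V$ be the set of subjects crowded in $\mathcal A$. Let $\mathcal I$ consist of the inputs $u_k\,s\,\diamond$ with $k\in\mathcal A$ and $s\in S_k\cap\mathcal V$. Counting these inputs by task and by subject gives
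$$F\ge n|\mathcal A|\ge d(m+1)|\mathcal A|,\qquad F\ge d|\mathcal V|\ge dn.$$
With $K'=|\mathcal A|$, the bracket in (7) is at most $5F/d$. So (7) holds.

Fix $n$ entities, and assign one of them as the unique object of each pair $(k,s)$ occurring in $\mathcal I$. Complete the tables arbitrarily on the other pairs. There are $n^F$ such assignments.

A model that solves the dataset with error $1/2$ sends $u_k\,s\,\diamond$ to expert $k$, and gives the assigned object the largest logit. By Lemma 5.4(2), experts with at most $m$ neurons can do this for at most $n^{2F/3}$ assignments. Any other assignment proves (a).

**Dimension.** We may assume that $n\ge1000$. Put $D=\lfloor n/1000\rfloor$. Let $|\mathcal U|=n$, let $|\mathcal V|$ be $n$ or $n^2$, and cut $\mathcal V$ into groups of size $n$. Let $\mathcal I$ contain all $F=n|\mathcal V|$ inputs.

Consider the functions $f:\mathcal U\times\mathcal V\to\{1,\dots,n\}$ for which every $f(u,\cdot)$ is a bijection on every group. Their number is
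$$(n!)^{F/n}\ge(n/e)^F>n^{2F/3}.$$
For each of the three classes, we turn $f$ into a dataset.

1. Let $\mathcal U$ and $\mathcal V$ consist of words, with $|\mathcal V|=n$. Give the template $u\,v\diamond\star_1\star_2$ to task $f(u,v)$. Each task has one fact, with a subject of its own.
2. Let $\mathcal U$ consist of words and $\mathcal V$ of $n^2$ entities. The tasks are the pairs $(u,j)$. Task $(u,j)$ has the template $u\star_1\diamond\,\star_2$ and the subjects $\{v:f(u,v)=j\}$, all with one fixed object.
3. Let $\mathcal U$ and $\mathcal V$ consist of entities, with $|\mathcal V|=n$. Task $j$ has the template $\star_1\star_2\diamond\diamond$ and the table $f^{-1}(j)$.

The first dataset has no rivals. In the second, distinct rivals have disjoint subject sets, and each subject occurs in $n$ tasks. In the third, every task has subject set $\mathcal U$. So each dataset lies in the stated class.

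In each case, the prefix $u\,v\,\diamond$ belongs to exactly one task. That task lies in a list of $n$ tasks that does not depend on $f$, and it determines $f(u,v)$. With $K'=|\mathcal V|$ and $m=0$, the right side of (7) is at most $1000D|\mathcal V|\le F$. By Lemma 5.4(1), the dataset of some $f$ cannot be routed. This proves (b).

**Heads.** Let $0$ and $1$ be words. Divide the $2t$ templates $x\diamond\star_1\star_2$, for $x\in\{0,1\}^\ell$, equally between two tasks with arbitrary tables. The dataset is conflict-free, and each prefix $x\diamond$ belongs to exactly one task.

All these prefixes have the same last token and the same length, so they have the same queries. Each position contributes to a head's numerator and denominator through at most one bit of $x$. With $H\ge1$ heads, the difference of the gate scores therefore has the form
$$g_2-g_1=\sum_{c=1}^H\frac{\phi_c(x)}{\omega_c(x)},$$
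where $\phi_c$ and $\omega_c$ are affine and $\omega_c>0$ on the cube. The constant residual term is absorbed into the first fraction. The router selects task 2 exactly when
$$G(x)=\sum_{c=1}^H\phi_c(x)\prod_{c'\ne c}\omega_{c'}(x)>0.$$

First give task 2 the strings of even weight. Correct routing implies $\sum_x(-1)^{|x|}G(x)>0$. This sum vanishes for every polynomial of degree less than $\ell$, and $G$ has degree at most $H$. Hence $H\ge\ell$.

Next let $H=\lfloor t/(2(\ell+2)^2)\rfloor$. If $H=0$, the preceding dataset suffices. Otherwise the $2^\ell$ values $G(x)$ are polynomials of degree $H$ in the $2H(\ell+1)\le2^\ell$ coefficients of the $\phi_c$ and $\omega_c$. Models with fewer heads are included by setting $\phi_c=0$. By Warren's bound (Appendix A.2), the number of routings is at most
$$\left(\frac{4e\,2^\ell}{\ell+1}\right)^{2H(\ell+1)}\le 2^{2H(\ell+1)(\ell+3)}<2^t\le\binom{2t}{t}.$$
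So some equal division requires more than $H$ heads. This proves (c). ∎

## 6 Conclusion

In the template model of knowledge, an expert need not grow with the complexity of its task. Given $2t+1$ heads, the templates of a task cost two neurons. Its facts force the expert to grow only when many of its subjects occur in more tasks than their embeddings can serve. The load $\Lambda$ measures this effect up to constant factors, for every assignment of subjects to tasks.

## 7 Limitations

### 7.1 Precision and training

Our results concern representation, and we make no claim about what training finds. The precision of the weights that encode templates grows with $L$, $t$ and $|W|$. Some growth is unavoidable, since $O(t)$ numbers per task describe templates of arbitrary length. We do not treat entities with several tokens or noisy activations.

### 7.2 Remaining gaps

The bounds on the number of heads differ by a factor $O(\log^2t)$. The lower bound on expert size holds for every family of subject sets, but it uses particular templates and worst-case objects. Structured tables may admit smaller experts. The dimension bound is likewise a worst-case statement, and we do not claim that every dataset requires dimension $\Omega(t+\rho)$.

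## A Appendix: Proofs

### A.1 Lemmas for the constructions

**Proof of Lemma 5.1.** Regard the codes as digits in base $B$, and pad both strings with the digit $0$. The digits after position $j$ change $h(\tau)-h(p)$ by at most $B^{-j}A^q/(B-1)\le B^{-j}/2$ in absolute value.

For the first statement, take $j=|p|+1$. This position contributes $a(\sigma)\delta(p)$, and all later contributions are nonnegative.

For the second, let $j\le|p|$ be the first position at which the digits differ. It contributes at least $B^{-j}$ in absolute value. Hence $|h(\tau)-h(p)|\ge B^{-j}/2\ge B\delta(p)/2$. ∎

**Proof of Lemma 5.2.** Write $[x]_+=\max\{x,0\}$, and consider the network
$$[f_0+M]_+-M+\sum_{j=1}^b\Bigl([M(\lambda-\theta_j)+f_j-f_{j-1}]_+-[M(\lambda-\theta_j)]_+\Bigr).$$
Take $M$ sufficiently large. On $\Omega$, the part before the sum equals $f_0$. The $j$th summand equals $f_j-f_{j-1}$ where $\lambda>\theta_j$, and $0$ where $\lambda<\theta_j$. The sum telescopes. ∎

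**Proof of Lemma 5.3.** Choose all coordinates of all keys independently and uniformly from $\{1,\dots,F+1\}$. For a given subset $I$ and an index $i\in I$, choose a unit vector $e_{I,i}$ that is orthogonal to the other keys in $I$ and depends only on them. This is possible because there are at most $d-1$ such keys.

Some coordinate of $e_{I,i}$ has absolute value at least $d^{-1/2}$. Condition on everything except that coordinate of $x_i$. At most one of its $F+1$ values gives $|\langle e_{I,i},x_i\rangle|<1/(2\sqrt d)$. There are at most $F$ pairs $(I,i)$, so some choice of keys avoids all these events.

For this choice, the vector
$$v=\sum_{i\in I}\frac{c_i}{\langle e_{I,i},x_i\rangle}\,e_{I,i}$$
meets all targets exactly and has norm at most $2nd^{3/2}$. Round its entries to multiples of $2^{-b}$, where $b=\lceil\log_2(4d(F+1))\rceil$. This changes each inner product by at most $1/4$. ∎

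### A.2 The counting lemma

We use the following form of the bound of Warren (1968), given by Goldberg and Jerrum (1995).

**Warren's bound.** *If $M\ge P$, then $M$ real polynomials of degree at most $g\ge1$ in $P$ variables realize at most $(8egM/P)^P$ sign vectors in $\{-,0,+\}^M$.*

**Proof of Lemma 5.4.** Pad the model with zeros so that it has dimension $D$ and, for the second rule, exactly $m$ neurons in each relevant expert. There are at most $2^D$ choices for the list of head widths. Fix one, with $H\le D$ heads.

All inputs have the same queries at the last position. On input $u\,v\,\diamond$, head $c$ therefore outputs
$$\frac{\phi_c(u)+\phi_c(v)}{\omega_c(u)+\omega_c(v)},$$
for vectors $\phi_c(\cdot)$ and positive numbers $\omega_c(\cdot)$. The contributions of BOS and $\diamond$ are absorbed into the terms for $u$. We treat these quantities as free variables, which can only increase the number of functions.

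The other variables are $W_O$, the embedding of the last position, the gates of the $K'$ experts and, for the second rule, their weights and the $n$ relevant output rows. The total number $P$ of variables satisfies
$$P\le 2D(|\mathcal U|+|\mathcal V|)+D^2+D+K'(2Dm+m+2D+1)+n(D+1).$$
Since $D\le n$, this is at most $3D$ times the bracket in (7). Hence $P\le F/64$.

For each input, multiply the state after attention by the positive number $\prod_c(\omega_c(u)+\omega_c(v))$. The result is a vector of polynomials of degree at most $H+1$. After the same scaling, gate scores and hidden pre-activations have degree at most $H+2$. Once the signs of the pre-activations are fixed, the scaled logits are polynomials of degree at most $H+4\le3n$.

By Warren's bound, any family of at most $Fn^2$ such polynomials has at most
$$\left(\frac{24e\,n^3F}{P}\right)^P\le(1536e\,n^3)^{F/64}\le n^{F/4}$$
sign vectors. The first inequality holds because the left side increases with $P$ for $P\le F/64$. The second holds because $1536e<2^{13}\le n^{13}$.

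Under the first rule, the function is determined by the signs of at most $Fn^2$ differences of gate scores. This gives at most $n^{F/4}$ functions.

Under the second rule, first fix the signs of the $Fm$ pre-activations, and then the signs of at most $Fn^2$ differences of logits. This gives at most $n^{F/2}$ functions.

Summing over the head widths gives at most $2^Dn^{F/2}\le n^{2F/3}$ functions under either rule, since $D\le F/200$. ∎
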